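# HOW FAR NONLINEAR MULTIPLIERS CAN RELAX STABILITY IN CONVEX DUALITY

Claude

*Autonomous unpublished manuscript*

Rockafellar showed that the dual of minimizing f(x) − g(Ax) attains a finite primal value exactly when that value falls at most linearly as g is displaced. We ask whether a steeper concave rate ω can be allowed if the linear multipliers on Rᵐ are replaced by a fixed Banach space of real functions with continuous point evaluations, the dual still treating f and g separately. For multipliers parametrized by an L^q space, 2 ≤ q < ∞, this can be done if and only if ω(t)t^{−1−(m−1)/q} is integrable at 0. Thus Hilbert spaces allow no steeper rate once m ≥ 3. A general Banach space allows a steeper rate in every dimension if and only if it is not B-convex. No single system of multipliers over a reflexive space allows all rates.

Let A be a continuous linear map from a locally convex space E into F = Rᵐ. Let f be a lower semicontinuous proper convex function on E, and g an upper semicontinuous proper concave function on F, with effective domains C and D. Rockafellar [15] related the programs

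(P)  minimize f(x) − g(Ax),

(P\*)  maximize g\*(y\*) − f\*(A\*y\*),

through the convex function

$$h(z)=\inf_x\{f(x)-g(Ax-z)\}.$$

Suppose h(0) is finite. His Theorem 3 says that inf (P) = max (P\*) if and only if (P) is stably set, which here means that h(z) ≥ h(0) − c|z| for some c.

The necessity of this condition is a fact about linear multipliers. Solving (P\*) amounts to inserting an affine function between the data, and a curved function will often fit where an affine one will not. One may therefore replace F\* by a larger space W of functions, chosen before the program is given. The dual is still an upper semicontinuous concave program, with one term for f and one for g. Can W be chosen so that this dual attains inf (P) whenever

$$h(z)\ge h(0)-c\,\omega(|z|)\quad\text{near } 0,$$

where ω is a given concave modulus with ω(t)/t → ∞ as t ↓ 0?

In §§ 4 and 5 we prove that some L^q space, for a given q with 2 ≤ q < ∞, will serve precisely when

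$$\int_0^1 \frac{\omega(t)}{t^{1+(m-1)/q}}\,dt<\infty. \tag{1.1}$$

For Hilbert spaces, this is Dini's condition when m = 1, it singles out the exponent 1/2 when m = 2, and it never holds when m ≥ 3. From dimension three on, then, Rockafellar's rate is the best available from any Hilbert space of multipliers, and in particular from any finite-dimensional one. The lower bound assumes neither continuity nor measurability of the multipliers, and it is witnessed by almost every rigid motion of one elementary program. Arbitrary Banach spaces are treated in § 6.

Nonlinear multipliers were studied by Gould [5]; see also the survey of Tind and Wolsey [17]. That theory gives attainment when the class of multipliers is rich enough. I know of no earlier result that determines how rich it must be in terms of its Banach space geometry.

Two other ways around instability lie outside our setting. Exact penalties and augmented Lagrangians [6] can accommodate steep rates through a term such as cω(|Ax − y|), but then the minimizations involving f and g no longer separate. Facial reduction and extended duals [1], [11], [12], [14] dispense with stability by using chains of supporting hyperplanes. Such chains correspond to multipliers with infinite values, as in [18].

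The lower bounds borrow several ideas. On the line, the argument is a form of the Hilbert matrix method of Kwapień and Pełczyński [9]. In higher dimensions it resembles the Fourier method for half-space discrepancy [13]. The use of Bourgain's theorem to bound vector-valued averages has a precedent in Lafforgue's work [10].

**2. Multiplier systems.** A *multiplier system* on Rᵐ over a real Banach space W is an arbitrary map e: Rᵐ → W\*. Its *multipliers* are the functions φ_w(y) = ⟨w, e(y)⟩, for w ∈ W. The corresponding dual of (P) is

$$(\mathrm P^e)\qquad \text{maximize }\ \inf_{y\in D}\{\varphi_w(y)-g(y)\}-\sup_{x\in C}\{\varphi_w(Ax)-f(x)\}\ \text{ over } w\in W .$$

The choice W = F\*, e(y) = y gives (P\*). Taking y = Ax shows that the maximand never exceeds inf (P).

We say that the system *resolves* (P) if inf (P) is finite and the maximand attains this value. Equivalently, some function φ = φ_w + constant satisfies

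$$\varphi\circ A\le f\ \text{ on } E,\qquad \varphi\ge g+\inf(\mathrm P)\ \text{ on } F. \tag{2.1}$$

Replacing W by W ⊕ R and e(y) by (e(y), 1) does not change the class of resolved programs. In proving lower bounds we shall always do this, so that the constant may be omitted.

The first lemma shows that lower bounds for multiplier systems also apply to more abstract replacements for the conjugate. Let δ_y be 0 at y and +∞ elsewhere.

LEMMA 1. *Let E = F and A = I. Suppose that each f is assigned a lower semicontinuous proper convex function f† on W, and each g an upper semicontinuous proper concave function g†, in such a way that*

(i) *both assignments reverse order, and adding a constant to a function subtracts it from the image;*

(ii) *for each y, the problem of minimizing (δ_y)† − (−δ_y)† is stably set and has a nonnegative infimum.*

*Then one multiplier system over W ⊕ R resolves every program for which inf (P) is finite and equal to max (g† − f†).*

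Proof. By (ii) and [15, Theorem 3], there is a continuous affine function θ_y on W with (−δ_y)† ≤ θ_y ≤ (δ_y)†. For y ∈ C we have f ≤ δ_y + f(y), so f† ≥ θ_y − f(y) by (i). Similarly, g† ≤ θ_y − g(y) for y ∈ D. Define e(y) by ⟨(w, 1), e(y)⟩ = θ_y(w). The maximand of (Pᵉ) at (w, 1) is then at least g†(w) − f†(w), which proves the lemma.

The ordinary conjugates satisfy (i) and (ii).

**3. Rates of stability.** A *modulus* is a continuous concave function ω on [0, ∞) with ω(0) = 0 and ω(t) > 0 for t > 0. It is necessarily nondecreasing. We call it *steep* if ω(t)/t → ∞ as t ↓ 0.

The program (P) is *ω-stable* if h(0) is finite and, for some c > 0,

$$h(z)\ge h(0)-c\,\omega(|z|)\qquad\text{for } |z|\le 1. \tag{3.1}$$

Every such program is normal in the sense of [15], so only attainment is in question.

The following programs will give all our lower bounds. Let Ω = S^{m−1} × R carry the product of surface measure and Lebesgue measure, with counting measure on S⁰. For (u, s) ∈ Ω, let (P_{u,s}) be the program with E = F, A = I and

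$$f(y)=-\omega(\langle u,y\rangle-s)\ \text{ on } C=\{\langle u,y\rangle\ge s\},\qquad g=0\ \text{ on } D=\{\langle u,y\rangle\le s\}.$$

Here h(z) = −ω(⟨u, z⟩) if ⟨u, z⟩ ≥ 0, and h(z) = +∞ otherwise. Hence (P_{u,s}) is ω-stable, with value 0. Writing t = ⟨u, y⟩ − s, we can express (2.1) as

$$\varphi(y)\ge 0\ \text{ if } t\le 0,\qquad \varphi(y)\le-\omega(t)\ \text{ if } t\ge 0. \tag{3.2}$$

For the constructions we need a small set of functions that serves all ω-stable programs. Normalize ω(1) = 1, and choose 1 = t₀ > t₁ > ⋯ with ω(t_j) = 3^{−j}. Put σ(t) = max{−1, min{t, 1}}. Let K be the set of all sums

$$\sum_{j\ge1}3^{-j}\,\sigma\circ \ell_j,\qquad \ell_j \text{ affine on } R^m,\quad |\nabla \ell_j|\le 1/t_j .$$

LEMMA 2. *If (P) is ω-stable, then (2.1) holds for some φ which is the sum of an affine function and a multiple of a member of K.*

Proof. By concavity, ω(t) ≤ 3^{−j}(1 + t/t_j) and 3^{−j}/t_j ≥ 1. By (3.1) and the convexity of h, we have h(z) ≥ h(0) − c|z| for |z| ≥ 1. Consequently

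$$h(z)\ge h(0)-c\,3^{-j}(1+|z|/t_j)\qquad\text{for all } z .$$

The right side is finite and concave, so an affine function lies between the two sides. Its gradient y_j\* has norm at most c3^{−j}/t_j, and

$$f(x)-g(y)\ge h(Ax-y)\ge h(0)-c\,3^{-j}+\langle Ax-y,\,y_j^*\rangle .$$

The affine function a_j(y) = ⟨y, y_j\*⟩ − f\*(A\*y_j\*) therefore satisfies

$$a_j\circ A\le f,\qquad a_j\ge g+h(0)-c\,3^{-j}. \tag{3.3}$$

For j ≥ 1 put η_j = 6c·3^{−j} and ℓ_j = (a_j − a_{j−1})/η_j. Then |∇ℓ_j| ≤ 1/t_j. Define

$$\varphi=a_0+\sum_{j\ge1}\eta_j\,\sigma\circ\ell_j ,$$

and note that Σ_{i>j} η_i = η_j/2 = c3^{−(j−1)}.

Let y = Ax. If no ℓ_j(y) is below −1, the jth partial sum at y is at most a_j(y) ≤ f(x), so φ(y) ≤ f(x). If j is the first index with ℓ_j(y) < −1, then

$$\varphi(y)\le a_{j-1}(y)-\eta_j+\eta_j/2\le f(x).$$

Now let y ∈ D. If no ℓ_j(y) is above 1, the jth partial sum is at least a_j(y), and (3.3) gives φ(y) ≥ g(y) + h(0) in the limit. If j is the first index with ℓ_j(y) > 1, then

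$$\varphi(y)\ge a_{j-1}(y)+\eta_j-\eta_j/2\ge g(y)+h(0).$$

This proves (2.1).

**4. The lower bound.** For a bounded, compactly supported Borel function ψ on Rᵐ, let ℛψ(u, s) be its integral over the hyperplane ⟨u, y⟩ = s. Convolutions will act on the variable s, so that

$$(\kappa*\mathcal R\psi)(u,s)=\int\kappa(s-\langle u,y\rangle)\,\psi(y)\,dy .$$

The Fourier transform of ℛψ(u, ·) at τ is $\hat\psi(\tau u)$. By a *test kernel* we mean a smooth, odd, compactly supported function κ on R which is nonnegative on (0, ∞). From now on c denotes a constant which may change from line to line.

LEMMA 3. *Suppose a multiplier system over W resolves (P_{u,s}) for a set of (u, s) of positive outer measure. Then there are ρ, b, c > 0 such that every test kernel supported in [−b, b] satisfies*

$$\int_0^\infty\kappa(t)\,\omega(t)\,dt\le c\,\sup_\psi\int_{|s|\le\rho}\|(\kappa*\mathcal R\psi)(u,s)\|\,du\,ds. \tag{4.1}$$

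*The supremum is over Borel functions ψ: Rᵐ → W\* which take finitely many values, are bounded in norm by ρ, and vanish for |y| > ρ.*

Proof. Let Z be the set of (u, s) with |s| ≤ ρ for which (3.2) holds for some φ_w with ‖w‖ ≤ ρ. Let Y be the set of y with |y| ≤ ρ and ‖e(y)‖ ≤ ρ. Denote the closures of Z and Y by Γ and G, and put

$$\mu(t)=\int_\Gamma \mathcal R1_G(u,s+t)\,du\,ds .$$

Since ℛ1_G ∈ L¹(Ω), the function μ is continuous. As ρ increases, so do Γ and G. Moreover Γ eventually has positive measure, and the sets G exhaust Rᵐ. By monotone convergence we may fix ρ so that μ(0) > 0. Choose b so that μ ≥ μ(0)/2 on [0, b].

Fix κ, and set ω(t) = 0 for t < 0. Since κ is odd, (3.2) implies

$$\kappa(s-\langle u,y\rangle)\,\varphi(y)\ge(\kappa\omega)(\langle u,y\rangle-s)\qquad\text{for every } y. \tag{4.2}$$

Given ε > 0, choose a Borel map π from G into a finite subset of Y with |π(y) − y| ≤ ε. Let ψ = e∘π on G and ψ = 0 elsewhere. For (u, s) ∈ Z and the corresponding w,

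$$\begin{aligned}\rho\,\|(\kappa*\mathcal R\psi)(u,s)\|&\ge\int_G\kappa(s-\langle u,y\rangle)\,\varphi_w(\pi(y))\,dy\\ &\ge\int_G(\kappa\omega)(\langle u,y\rangle-s)\,dy-o(1).\end{aligned}$$

The second step uses (4.2) at π(y), the bound |φ_w∘π| ≤ ρ², and the uniform continuity of κ and κω. The error tends to 0 with ε, uniformly in (u, s).

The first and last expressions are continuous in (u, s), so the inequality between them holds throughout Γ. The integral over Γ of the last one is ∫κωμ dt − o(1). Letting ε ↓ 0 gives (4.1).

We shall use two known inequalities. Let 2 ≤ q < ∞, let 1/p + 1/q = 1, and put

$$\gamma=(m-1)/q .$$

First, if |∂_s|^γ denotes the Fourier multiplier |τ|^γ in the variable s, then scalar functions ψ satisfy

$$\big\||\partial_s|^\gamma\mathcal R\psi\big\|_{L^p(\Omega)}\le c\,\|\psi\|_{L^p(R^m)}; \tag{4.3}$$

see [16]. We recall the reason, the case m = 1 being trivial. For Re ζ = (m − 1)/2, the operator |∂_s|^ζ ℛ = ℛ(−Δ)^{ζ/2} is bounded on L² by Plancherel's theorem in polar coordinates. For Re ζ = 0 it maps the Hardy space H¹ into L¹, with polynomial growth in ζ. The interpolation theorem of Fefferman and Stein [4] gives (4.3).

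Second, Mikhlin's theorem says that a Fourier multiplier M has norm at most c sup(|M(τ)| + |τM′(τ)|) on L^p(R). When q = 2, both inequalities need only Plancherel's theorem.

THEOREM 1. *Let 2 ≤ q < ∞, and let ω be a steep modulus for which (1.1) fails. Then any multiplier system on Rᵐ over a closed subspace of an L^q space fails to resolve (P_{u,s}) for almost every (u, s).*

Proof. Suppose not. Extend each e(y) by the Hahn–Banach theorem, and add an atom to the measure space to accommodate the constants. We may then assume that W = L^q(ν) and W\* = L^p(ν). Take ρ and b from Lemma 3.

Consider any family of test kernels, supported in [−b, b], which satisfy

$$|\hat\kappa(\tau)|+|\tau\hat\kappa'(\tau)|\le c\,(1+|\tau|^\gamma) \tag{4.4}$$

with a common constant. The functions $M(\tau)=\hat\kappa(\tau)/(1+|\tau|^\gamma)$ satisfy Mikhlin's condition uniformly, and κ∗ℛψ results from applying M to ℛψ + |∂_s|^γℛψ. If ψ is scalar and supported in the ball of radius ρ, Hölder's inequality gives ‖ℛψ‖_p ≤ c‖ψ‖_p. Together with (4.3), this yields

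$$\int_\Omega|\kappa*\mathcal R\psi|^p\le c\int_{R^m}|\psi|^p .$$

Integration with respect to ν gives the same inequality for finitely valued ψ with values in L^p(ν). By Hölder's inequality, the right side of (4.1) is therefore bounded over the family. Hence so is ∫₀^∞ κω dt.

Fix a test kernel k supported in 1 ≤ |t| ≤ 2 with ∫₀^∞ k = 1, and write k_δ(t) = δ^{−1}k(t/δ). Since ω is nondecreasing and $\hat k$ is a Schwartz function vanishing at 0,

$$\int_0^\infty k_\delta\,\omega\,dt\ge\omega(\delta),\qquad |\hat k(\tau)|+|\tau\hat k'(\tau)|\le c\min\{|\tau|,|\tau|^{-1}\}. \tag{4.5}$$

If γ ≥ 1, the kernels δ^{−1}k_δ with δ ≤ b/2 satisfy (4.4). Then ω(δ)/δ is bounded, contrary to steepness.

If γ < 1, take instead

$$\kappa=\int_\varepsilon^{b/2}k_\delta\,\delta^{-1-\gamma}\,d\delta,\qquad 0<\varepsilon<b/2 .$$

For τ ≠ 0, the left side of (4.4) is then at most

$$c\int_0^\infty\min\{\delta|\tau|,(\delta|\tau|)^{-1}\}\,\delta^{-1-\gamma}\,d\delta=c'|\tau|^\gamma .$$

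It follows that $\int_\varepsilon^{b/2}\omega(\delta)\delta^{-1-\gamma}d\delta$ is bounded independently of ε. This is (1.1), a contradiction.

**5. Sharpness.** We now show that Theorem 1 describes the only obstruction.

THEOREM 2. *Let 2 ≤ q < ∞, and let ω be a modulus satisfying (1.1). Then there is a multiplier system on Rᵐ over ℓ^q, with continuous multipliers, which resolves every ω-stable program, whatever E and A may be.*

Proof. Normalize ω as in § 3. By Lemma 2, it is enough that the multipliers include K and the affine functions. Since ω(t) ≥ t on [0, 1], condition (1.1) forces γ < 1.

We use the Faber–Schauder expansion. For i ≥ 0 and v ∈ 2^{−i}Zᵐ, put

$$\Lambda_{i,v}(y)=\prod_{n=1}^m\max\{0,\,1-2^i|y_n-v_n|\}.$$

Let I_iφ = Σ_v φ(v)Λ_{i,v}, and let I_{−1} = 0. We have I_iI_{i−1} = I_{i−1}, and I_iφ → φ pointwise for continuous φ. Therefore

$$\varphi=\sum_{i\ge0}\sum_v d_{i,v}(\varphi)\Lambda_{i,v},\qquad d_{i,v}(\varphi)=(\varphi-I_{i-1}\varphi)(v).$$

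Define

$$[\varphi]_i=\Big(\sum_v|d_{i,v}(\varphi)|^q\exp(-q|v|)\Big)^{1/q}.$$

Suppose first that φ = σ∘ℓ, where ℓ is affine, |∇ℓ| ≤ 1/t and 0 < t ≤ 1. Then |d_{i,v}(φ)| ≤ c min{1, 2^{−i}/t}. For i ≥ 1, the coefficient vanishes unless ℓ is nonconstant and v is within distance 2^{1−i}√m of one of the hyperplanes ℓ = ±1.

Choose a coordinate direction in which the derivative of ℓ is largest in absolute value. Each grid line in that direction contains a bounded number of such points v. The sum of exp(−q|v|) over these points is thus at most c2^{i(m−1)}. For i = 0 the sum over the whole grid is finite. Hence, for all i ≥ 0,

$$[\sigma\circ\ell]_i\le c\,2^{i\gamma}\min\{1,2^{-i}/t\}.$$

By Minkowski's inequality, every φ ∈ K satisfies

$$[\varphi]_i\le c\,\beta_i,\qquad \beta_i=2^{i\gamma}\sum_{j\ge1}3^{-j}\min\{1,2^{-i}/t_j\}. \tag{5.1}$$

We claim that Σβ_i < ∞. Splitting the sum at 2^{−i} = t and using γ < 1, we find

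$$\sum_{i\ge0}2^{i\gamma}\min\{1,2^{-i}/t\}\le c\Big(1+\int_t^1\delta^{-1-\gamma}d\delta\Big).$$

The sum of 3^{−j} over the indices with t_j ≤ δ is at most 3ω(δ)/2. Therefore

$$\sum_i\beta_i\le c\Big(1+\int_0^1\omega(\delta)\,\delta^{-1-\gamma}d\delta\Big)<\infty .$$

Let an element w of ℓ^q consist of the m + 1 coefficients of an affine function a, together with blocks w_i = (w_{i,v})_v. Set

$$\varphi_w=a+\sum_{i\ge0}\beta_i^{1/p}\sum_v\exp(|v|)\,w_{i,v}\,\Lambda_{i,v}.$$

Since Σ_vΛ_{i,v} = 1, the ith term at y has absolute value at most exp(|y| + √m)β_i^{1/p}‖w_i‖_q. By Hölder's inequality, the series converges locally uniformly, and w ↦ φ_w(y) is a bounded functional. We thus have a multiplier system with continuous multipliers.

Given φ ∈ K, take a = 0 and w_{i,v} = β_i^{−1/p}exp(−|v|)d_{i,v}(φ). By (5.1), ‖w_i‖_q^q ≤ cβ_i. Hence w ∈ ℓ^q and φ_w = φ, as required.

COROLLARY. *Let ω be a steep modulus. A multiplier system over a Hilbert space resolving all ω-stable programs with F = Rᵐ exists*

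(a) *for m = 1, if and only if ∫₀¹ ω(t)t^{−1} dt < ∞;*

(b) *for m = 2, if and only if ∫₀¹ ω(t)t^{−3/2} dt < ∞;*

(c) *for no m ≥ 3.*

Proof. Take q = 2 in Theorems 1 and 2. When m ≥ 3, condition (1.1) fails because ω(t) ≥ ω(1)t on [0, 1].

EXAMPLE. For ω(t) = t^α with 0 < α < 1, condition (1.1) reads α > (m − 1)/q. When α = 1/2, the programs (P_{u,s}) are the rigid motions of the familiar problem of minimizing −√ξ subject to ξ ≤ 0. On the line, one Hilbert space of multipliers resolves them all. In the plane, every Hilbert space of multipliers fails on almost all of them, although each exponent above 1/2 can be accommodated.

**6. Other Banach spaces.** A Banach space is *not B-convex* if, for every n, its unit ball contains vectors x₁, …, x_n such that

$$\Big\|\sum\alpha_ix_i\Big\|\ge\tfrac12\sum|\alpha_i|\qquad\text{for all real }\alpha_i. \tag{6.1}$$

Otherwise it is *B-convex*. Uniformly convex spaces are B-convex, and the property passes to duals and finite direct sums [3, Chap. 13].

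We use Bourgain's theorem [2] in the following form; see [7, §§ 2.4 and 13.1]. If X is a complex B-convex space, there are conjugate exponents 1 < p ≤ 2 ≤ q < ∞ such that, for every m, the Fourier transform is bounded from L^p(Rᵐ; X) to L^q(Rᵐ; X).

THEOREM 3. *Let W be a Banach space.*

(a) *If W is B-convex, there is an m₀, depending only on W, with the following property. For m ≥ m₀ and any steep modulus, every multiplier system on Rᵐ over W fails to resolve (P_{u,s}) for almost every (u, s).*

(b) *If W is not B-convex, then for every m and every modulus ω, some multiplier system on Rᵐ over W resolves all ω-stable programs.*

Proof. (a) Take p and q from Bourgain's theorem for the complexification of (W ⊕ R)\*, and let m > 2q. If the assertion fails, Lemma 3 applies. The functions ψ in that lemma have Fourier transforms uniformly bounded in both L^∞ and L^q.

For κ = δ^{−1}k_δ we have $|\hat\kappa(\tau)|\le c|\tau|$, by (4.5). Fourier inversion in s, followed by a change to polar coordinates, bounds the integral on the right of (4.1) by

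$$c\int_{S^{m-1}}\int_R|\tau|\,\|\hat\psi(\tau u)\|\,d\tau\,du=2c\int_{R^m}|\xi|^{2-m}\,\|\hat\psi(\xi)\|\,d\xi .$$

The function |ξ|^{2−m} is integrable on the unit ball. It belongs to L^p outside that ball, because m > 2q means (m − 2)p > m. The last integral is therefore bounded independently of ψ and δ. By (4.1) and (4.5), ω(δ)/δ is bounded, a contradiction.

(b) Let K′ consist of K, the constant 1 and the coordinate functions. The set K is uniformly bounded and equicontinuous, so K′ is totally bounded in the norm

$$N(\varphi)=\sup_y\frac{|\varphi(y)|}{1+|y|}.$$

Taking differences of successive finite 4^{−n}-nets, we obtain finite sets X₀, X₁, … of functions with N ≤ c4^{−n} on X_n, such that each φ ∈ K′ is a sum Σχ_n with χ_n ∈ X_n.

Families satisfying (6.1) can be found in the common kernel of any finite number r of functionals. Indeed, divide a longer family into blocks of length r + 1. In each block choose a combination in the kernel whose coefficients have absolute sum 1.

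We can therefore apply Mazur's selection argument. Choose successively families (x_{n,χ}), χ ∈ X_n, in the unit ball, satisfying (6.1) and spanning spaces W_n. At stage n, select finitely many unit functionals which norm W₀ + ⋯ + W_n within a factor 2, and require all later families to lie in their kernels.

For a finite sum w = Σα_{n,χ}x_{n,χ}, each partial sum over n then has norm at most 2‖w‖. The component in W_n has norm at most 4‖w‖, and so Σ_χ|α_{n,χ}| ≤ 8‖w‖ for each n. It follows that the formula

$$\langle x_{n,\chi},e(y)\rangle=2^n\chi(y)$$

defines a functional of norm at most c(1 + |y|) on the span of these vectors. Extend it to W by the Hahn–Banach theorem.

If φ = Σχ_n ∈ K′, then w = Σ2^{−n}x_{n,χ_n} satisfies φ_w = φ. Lemma 2 completes the proof.

Part (b) covers some reflexive spaces, such as the ℓ²-sum of the spaces ℓ¹_n. The system constructed there depends on ω. In a reflexive space this dependence cannot be avoided.

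THEOREM 4. *Let m ≥ 1. Every multiplier system on Rᵐ over a reflexive Banach space fails to resolve (P_{u,s}) for some modulus ω and some (u, s).*

Proof. Suppose the contrary, and fix u. For s ∈ R, n ≥ 1 and a > 0, let B(s, n, a) be the set of w with ‖w‖ ≤ n and

$$\varphi_w(tu)\ge0\ \text{ for } t\le s,\qquad \varphi_w(tu)\le-1/n\ \text{ for } t\ge s+a .$$

These sets are weakly compact, and they decrease as a ↓ 0.

We claim that for each s there is an n for which they are all nonempty. Otherwise there is a decreasing positive sequence (a_n) with every B(s, n, a_n) empty. The modulus

$$\omega(t)=\inf_{j\ge1}\{t/a_j+1/j\}$$

satisfies ω(a_n) ≥ 1/n, as one sees by treating j ≤ n and j > n separately. If φ_w satisfies (3.2) for this modulus, then w ∈ B(s, n, a_n) as soon as n ≥ ‖w‖. This contradiction proves the claim.

By compactness, each s has an n and a vector w_s lying in B(s, n, a) for all a > 0. Increasing n, we may also assume ‖e(su)‖ ≤ n. Uncountably many s share the same n, and among them there is a strictly increasing sequence (s_i). Then

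$$\langle w_{s_i},e(s_ju)\rangle\ge0\ \text{ for } j\le i,\qquad \langle w_{s_i},e(s_ju)\rangle\le-1/n\ \text{ for } j>i .$$

This contradicts the double limit criterion for reflexivity [8]. Explicitly, let w and w\* be weak cluster points of the two bounded sequences. Passing to the limit first in i gives ⟨w, w\*⟩ ≥ 0, while passing first in j gives ⟨w, w\*⟩ ≤ −1/n. The theorem follows.

Reflexivity cannot be omitted. If (P) is normal and has a finite value, then sup (P\*) = inf (P) by [15, Theorem 7], so affine functions satisfying (3.3) exist. The verification of (2.1) in Lemma 2 did not use the bounds on their gradients. Thus the Banach space of sums of an affine function and a bounded continuous function resolves every such program.
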